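\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{A Polynomial-Size Linear Program for Exact\\ Wasserstein Barycenters in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Wasserstein barycenter of finitely supported measures can be found by linear programming. For data in general position, the known exact programs grow exponentially with the number of measures, already in the plane. The known small programs restrict the support and only give approximations.

We prove that in every fixed dimension there is an exact linear program of polynomial size. For any number of measures with a total of $M$ support points in $\R^d$, we construct an explicit program with $(dM)^{O(d)}$ variables and constraints. Its matrix has entries in $\{-1,0,1\}$, the masses appear only in the right-hand side, and the size bound holds for arbitrary real coordinates and weights. An optimal solution yields a sparse barycenter with a non-mass splitting optimal transport. The same program describes the convex envelope of a concave quadratic function of fixed rank over a cube.

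We also study the standard relaxation that couples only $\kappa$ measures at a time. For data of spread $\Delta$, it becomes exact at some $\kappa=O(d^4\log^2(M\Delta))$. For every $d\geq3$ it can require $\kappa=\Omega(\log M)$, so it does not give a program of polynomial size.
\end{abstract}

\section{Introduction}

Wasserstein barycenters are a standard way to average probability measures in statistics, economics, imaging and operations research \cite{ac-11,abm-16,coo-15,cd-14}. Let $P_1,\dots,P_N$ be probability measures on $\R^d$, and let $\lambda_1,\dots,\lambda_N>0$ be weights that sum to $1$. A \emph{barycenter} is a probability measure $P$ that minimizes
\[
\phi(P)=\sum_{i=1}^N\lambda_iW_2(P,P_i)^2,
\]
where $W_2$ is the quadratic Wasserstein distance. We consider measures of finite support and write $M$ for their total number of support points.

Every support point of a barycenter is a weighted centroid of $N$ points, one from each $P_i$. This turns the problem into a linear program (LP), but there can be exponentially many centroids. We ask whether an exact LP has to be this large.

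\subsection{Exact and approximate linear programs}

Exact LPs were given in \cite{abm-16,coo-15}. Borgwardt and Patterson \cite{bp-20} reduced their size and obtained polynomial size for data on a grid. For data in general position, their programs remain exponential.

To avoid this growth, Borgwardt \cite{b-22} restricted the barycenter to the union of the input supports. The result is a $2$-approximation through a small LP with a $\{-1,0,1\}$-matrix. Wang and Xie \cite{wx-25} improved the factor to $1+1/t$ by allowing averages of $t$ input points. Both results hold in any dimension. The exact problem is NP-hard when the dimension is part of the input \cite{ab-22}.

For fixed dimension, Altschuler and Boix-Adser\`a \cite{ab-21} solved the exponential LP in polynomial time, using the ellipsoid method and a separation oracle based on power diagrams. W\"arns\"ater, Ringh and Karlsson \cite{wrk-26} gave another polynomial algorithm, which solves a sequence of LPs over changing supports. Both methods search adaptively for a support that suits the given masses. Neither gives a small LP that describes the problem. Polynomial solvability does not imply that such an LP exists: the question was raised for matchings by Yannakakis \cite{y-91}, and answered negatively by Rothvoss \cite{r-17}.

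\subsection{Contributions}

Section \ref{sec:prelim} fixes notation and collects some facts on dual solutions. Section \ref{sec:results} contains the results.

First, we construct an exact LP of size $(dM)^{O(d)}$ (Theorem \ref{thm:main}). It is set up from the supports and weights alone, and it is exact for all masses at once. In polyhedral terms, the optimal cost, as a function of the masses, has an extended formulation of polynomial size in every fixed dimension. To our knowledge, this was not known even for measures with two support points in the plane. The program has no variables for candidate support points. At each of at most $M^2$ length scales, it only keeps a short fingerprint of the centroid.

Next, we recover a sparse barycenter from an optimal solution (Algorithm \ref{alg}, Corollary \ref{cor:alg}). As for the $2$-approximation in \cite{b-22}, the form of the matrix makes the computation strongly polynomial, here for fixed $d$. We also obtain a polynomial-size description of the convex envelope of any concave quadratic function of fixed rank over a cube (Corollary \ref{cor:env}).

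Finally, we consider the most natural alternative, which asks for consistent couplings of any $\kappa$ of the measures. For fixed dimension and polynomially bounded spread, $\kappa=O(\log^2M)$ gives the exact value (Theorem \ref{thm:upper}, proof in Appendix \ref{app:upper}). For $d\geq3$, no constant $\kappa$ does (Theorem \ref{thm:lower}, proof in Appendix \ref{app:lower}). Section \ref{sec:scaling} discusses the size of the program and some open questions.

Several ingredients come from earlier work. We use the centroid identity behind the $2$-approximation in \cite{b-22}, the count of power cells from \cite{ab-21}, the representation of dynamic programs by flows \cite{mrc-90}, and standard polynomial fingerprints. The consistency constraints are in the style of Sherali and Adams \cite{sa-90}. Treating a quadratic function one scale at a time is reminiscent of the approximate formulations of Ben-Tal and Nemirovski \cite{bn-01}. The main new step is a sequence of truncations of the dual slack, which lets us pass through all scales with no error at all.

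\section{Preliminaries}\label{sec:prelim}

Let $P_i$ have distinct support points $x_{i1},\dots,x_{in_i}$ with masses $m_{i1},\dots,m_{in_i}$, so that $M=\sum_in_i$. We assume that some $n_i\geq2$. We write $[n]=\{1,\dots,n\}$ and $u_{ik}=\lambda_ix_{ik}$, and $\|\cdot\|$ is the Euclidean norm. A \emph{mass vector} is any $m\geq0$ with $\sum_km_{ik}=1$ for all $i$.

\subsection{The multi-marginal program}

A \emph{combination} $\sigma\in\K=[n_1]\times\dots\times[n_N]$ selects one support point from each measure. Its centroid is $c(\sigma)=\sum_iu_{i\sigma_i}$, and its cost is
\[
\cost(\sigma)=\sum_i\lambda_i\|x_{i\sigma_i}\|^2-\|c(\sigma)\|^2=\sum_{i<j}\lambda_i\lambda_j\|x_{i\sigma_i}-x_{j\sigma_j}\|^2 .
\]
For every $z\in\R^d$, expanding the squares gives
\begin{equation}\label{eq:centroid}
\sum_i\lambda_i\|z-x_{i\sigma_i}\|^2=\cost(\sigma)+\|z-c(\sigma)\|^2 .
\end{equation}
A \emph{coupling} is a feasible solution of
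\begin{equation}\label{lp:mot}\tag{coupling}
\phi^*(m)=\min_{\pi\geq0}\Big\{\sum_{\sigma\in\K}\cost(\sigma)\pi(\sigma)\;:\;\sum_{\sigma:\,\sigma_i=k}\pi(\sigma)=m_{ik}\ \ \forall i,k\Big\}.
\end{equation}

\begin{proposition}[\cite{abm-16}; see also \cite{ab-21,b-22}]\label{prop:known}
The minimum of $\phi$ is $\phi^*(m)$. If $\pi$ is an optimal coupling, then placing mass $\pi(\sigma)$ on each $c(\sigma)$ gives a barycenter. Sending this mass to $x_{i\sigma_i}$ is an optimal transport to $P_i$, and it does not split the mass of any support point. A vertex of LP (\ref{lp:mot}) has at most $M-N+1$ positive entries.
\end{proposition}

\subsection{Exact formulations}

Fix the supports and weights. An \emph{exact formulation} is an LP that depends on $m$ only through entries $m_{ik}$ of its right-hand side, and whose optimal value is $\phi^*(m)$ for every mass vector $m$. It is an extended formulation of the epigraph of $\phi^*$. In particular, it remains valid inside a larger model in which the masses are decision variables.

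LP (\ref{lp:mot}) is an exact formulation. So is the LP in \cite{abm-16,b-22} that minimizes $\phi$ over the measures supported in $S=c(\K)$. No point can be removed from $S$: if each $P_i$ has all its mass on $x_{i\sigma_i}$, then the only barycenter has all its mass on $c(\sigma)$. For data in general position, a better choice of candidate support therefore cannot give a small exact formulation.

\subsection{Slack functions}

A \emph{slack function} is a function
\[
f(\sigma)=\cost(\sigma)-\sum_i\alpha_{i\sigma_i},\qquad\alpha\in\R^M,
\]
that is nonnegative on $\K$. By LP duality, $\phi^*(m)\geq\alpha^Tm$ for every slack function, and for each $m$ some slack function gives equality.

A function on $\K$ is \emph{separable} if it is a sum of functions of one coordinate. A nonnegative separable function is a sum of nonnegative functions of one coordinate, as one sees by shifting the summands so that their minima agree. By Eq.~(\ref{eq:centroid}), the function
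\begin{equation}\label{eq:L}
L_z(\sigma):=f(\sigma)+\|z-c(\sigma)\|^2=\sum_i\big(\lambda_i\|z-x_{i\sigma_i}\|^2-\alpha_{i\sigma_i}\big)
\end{equation}
is nonnegative and separable for each $z\in\R^d$. We fix a representation
\[
L_z(\sigma)=\sum_i\ell_i(z,\sigma_i)\qquad\text{with }\ell_i\geq0 .
\]
The next lemma says that every combination of small slack is close to a member of a short list. Part (a) is the counting argument of \cite{ab-21}.

\begin{lemma}\label{lem:list}
Let $f$ be a slack function.
\begin{enumerate}
\item[(a)] There is a set $\mathcal T\subseteq\K$ with $|\mathcal T|\leq M^{2d}$ that contains a minimizer of $L_z$ for every $z\in\R^d$.
\item[(b)] If $\tau$ minimizes $L_{c(\sigma)}$, then $\|u_{i\sigma_i}-u_{i\tau_i}\|^2\leq f(\sigma)$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $k\neq l$, the choices $\sigma_i=k$ and $\sigma_i=l$ give the same $i$-th summand in Eq.~(\ref{eq:L}) exactly when $z$ lies on a certain hyperplane. There are $H<M^2$ such hyperplanes, and they cut $\R^d$ into at most $(H+1)^d$ open regions. On each region, $L_z$ has a fixed minimizer, which remains a minimizer on the closure.

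(b) Obtain $\sigma'$ from $\sigma$ by changing $\sigma_i$ to $\tau_i$. As $\tau_i$ minimizes the $i$-th summand of $L_{c(\sigma)}$,
\[
f(\sigma')+\|u_{i\sigma_i}-u_{i\tau_i}\|^2=L_{c(\sigma)}(\sigma')\leq L_{c(\sigma)}(\sigma)=f(\sigma).
\]
The claim follows from $f(\sigma')\geq0$. \qed
\end{proof}

\section{Main Results}\label{sec:results}

\subsection{An exact program of polynomial size}

The program consists of many distributions on $\K$, each stored implicitly as a network flow. Each flow records up to three simple statistics of a combination, and the flows must agree on what they have in common. We begin with the statistics.

\medskip\noindent{\bf Scales.} Let $\mathcal D$ be the set of all distances $\|u_{ik}-u_{il}\|_\infty$ with $i\in[N]$ and $k\neq l$. Set $s_1=\max\mathcal D$. As long as $\mathcal D$ has an element that is at most $s_t$, let $\delta$ be the largest such element and set
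\[
s_{t+1}=\min\{\delta,\ s_t/(2N)\}.
\]
Each $\delta$ is used at most twice. So the sequence ends with some $s_T<\min\mathcal D$, where $T\leq2|\mathcal D|+1\leq M^2$.

\medskip\noindent{\bf Clusters.} At \emph{level} $t$, join $k,l\in[n_i]$ if $\|u_{ik}-u_{il}\|_\infty\leq s_t$. The connected components are the \emph{clusters} of $P_i$, and the smallest index in a cluster is its \emph{representative}. We write $k^{(t)}$ for the representative of $k$, and $\sigma^{(t)}$ for the combination of the representatives of $\sigma_1,\dots,\sigma_N$.

Each measure has one cluster at level $1$ and only singletons at level $T$. The clusters at level $t+1$ refine those at level $t$. If any cluster splits between these levels, then $s_{t+1}=s_t/(2N)$.

\medskip\noindent{\bf Local positions.} The offset $b_{t,i}(k)=u_{ik}-u_{ik^{(t)}}$ satisfies $\|b_{t,i}(k)\|_\infty\leq(n_i-1)s_t$. Let $B=64dM^5$ and $r_t=s_t/B$. We round each offset down to a grid of mesh $r_t$:
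\[
b_{t,i}(k)=r_tw_{t,i}(k)+e_{t,i}(k),\qquad w_{t,i}(k)\in\Z^d,\quad e_{t,i}(k)\in[0,r_t)^d .
\]
With $w_t(\sigma)=\sum_iw_{t,i}(\sigma_i)$ and $e_t(\sigma)=\sum_ie_{t,i}(\sigma_i)$, we have
\begin{equation}\label{eq:split}
c(\sigma)=c(\sigma^{(t)})+r_tw_t(\sigma)+e_t(\sigma).
\end{equation}
All partial sums of $w_t(\sigma)$ lie in $\{-MB,\dots,MB\}^d$. At level $T$, all offsets and all $e_{T,i}$ vanish.

\medskip\noindent{\bf Fingerprints.} There may be exponentially many $\sigma^{(t)}$, so we only keep a hash value. Fix a prime $p$ with $M^{4d+1}<p\leq2M^{4d+1}$. For $t\in[T]$ and $\theta\in\Z/p\Z$, define
\[
h_{t,\theta}(\sigma)=\sum_{i=1}^N\sigma_i^{(t)}\theta^{i}\bmod p,\qquad\omega_{t,\theta}(\sigma)=\big(h_{t,\theta}(\sigma),\,w_t(\sigma)\big).
\]
Our \emph{statistics} are the $Tp$ fingerprints $\omega_{t,\theta}$ and the $N$ coordinates $\sigma_1,\dots,\sigma_N$. Each is a sum of $N$ terms, where the $i$-th term depends only on $\sigma_i$. Its partial sums lie in an explicit set of at most $W=p(2MB+1)^d$ elements.

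\medskip\noindent{\bf Flows.} Let $A$ be a set of at most three statistics. Write $A(\sigma)=\sum_iA_i(\sigma_i)$ for the list of their values, and $V_A$ for the product of the sets that contain their partial sums. A distribution $\pi$ on $\K$ \emph{realizes} the vector $\mu_A$ given by
\[
\mu_A(v,i,k)=\pi\{\sigma:\ A(\sigma)=v,\ \sigma_i=k\},\qquad v\in V_A,\ i\in[N],\ k\in[n_i].
\]
Let $Q_A$ be the polytope of all realizable vectors.

To describe $Q_A$, take a node $(i,v',v)$ for all $0\leq i\leq N$ and $v',v\in V_A$. Add an arc with label $(v,i,k)$ from $(i-1,v',v)$ to $(i,v'+A_i(k),v)$ whenever the latter is a node. Join a source to all nodes $(0,0,v)$, and join all nodes $(N,v,v)$ to a sink. The source-sink paths of this acyclic network correspond to the combinations, and the path of $\sigma$ has the labels $(A(\sigma),i,\sigma_i)$. By flow decomposition, $\mu_A\in Q_A$ if and only if some unit flow puts a total of $\mu_A(v,i,k)$ on the arcs with label $(v,i,k)$, for all $v,i,k$. This is a linear system of size $O(MW^6)$ with coefficients in $\{-1,0,1\}$.

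\medskip\noindent{\bf The program.} Let $A$ range over all sets of at most three statistics. For $A=\emptyset$ we omit the argument $v$. The program is
\begin{equation}\label{lp:main}\tag{compact}
\begin{aligned}
\min\quad&\sum_{i<j}\lambda_i\lambda_j\sum_{k,l}\|x_{ik}-x_{jl}\|^2\,\mu_{\{\sigma_j\}}(l,i,k)\\
\text{s.t.}\quad&\mu_\emptyset(i,k)=m_{ik}&&\forall i,k\\
&\sum_{v:\ v|_{A'}=v'}\mu_A(v,i,k)=\mu_{A'}(v',i,k)&&\forall A'\subset A,\ \forall v',i,k\\
&\mu_A\in Q_A&&\forall A,
\end{aligned}
\end{equation}
where the last line stands for the flow systems.

\begin{theorem}\label{thm:main}
For any supports in $\R^d$ and any weights, LP (\ref{lp:main}) is an exact formulation. It has $(dM)^{O(d)}$ variables and constraints, and its matrix has entries in $\{-1,0,1\}$. Further, for every optimal solution there is a $\theta$ such that each distribution realizing $\mu_{\{\omega_{T,\theta}\}}$ is an optimal coupling.
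\end{theorem}

The difficulty is that the $\mu_A$ need not come from a common distribution, and that fingerprints can collide. We have to show that a slack function $f$ nevertheless has nonnegative ``expectation''. To this end we construct functions $f=f_0\geq f_1\geq\dots\geq f_T\geq0$, where $f_t$ is roughly $f$ cut off at height $s_t^2$. A single flow can evaluate $f_t-f_{t+1}$, up to an error caused by collisions. This error only occurs where $f_t-f_{t+1}$ is large enough to absorb it.

\begin{proof}
There are $O((N+Tp)^3)$ sets $A$, and each contributes $O(MW^6)$ variables and constraints. This gives the size bound, and the claim on the matrix holds by construction. A coupling realizes a feasible solution of the same cost, so the optimal value is at most $\phi^*(m)$.

For the converse, fix a feasible solution $\mu$ and a slack function $f$ with $\alpha^Tm=\phi^*(m)$. For each $A$, choose any distribution that realizes $\mu_A$, and write $\E_A$ for its expectation. Call a function \emph{$A$-separable} if it has the form $\sum_iF_i(A(\sigma),\sigma_i)$. The constraints imply
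\begin{equation}\label{eq:rule}
\E_AF=\E_{A'}F\qquad\text{if $A'\subseteq A$ and $F$ is $A'$-separable.}
\end{equation}
We abbreviate $\E_{ij}=\E_{\{\sigma_i,\sigma_j\}}$, and we regard $e_{t,i}$ as the function $\sigma\mapsto e_{t,i}(\sigma_i)$.

\medskip\noindent{\bf Step 1: Decoding.} Take $\mathcal T$ from Lemma \ref{lem:list} and let $\mathcal T_t=\{\tau^{(t)}:\tau\in\mathcal T\}$. Two distinct members of $\mathcal T_t$ have the same hash value for at most $N$ choices of $\theta$, since these are roots of a nonzero polynomial of degree at most $N$. As $N|\mathcal T_t|^2<p$, there is a $\theta_t$ for which $h_{t,\theta_t}$ is injective on $\mathcal T_t$. Write $\omega_t=\omega_{t,\theta_t}$.

For $\sigma\in\K$, let $\hat\sigma^t$ be the member of $\mathcal T_t$ with the same hash value as $\sigma$. If there is none, let $\hat\sigma^t=(1,\dots,1)$. In both cases, $\hat\sigma^t$ consists of representatives at level $t$. Set
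\[
z_t(\sigma)=c(\hat\sigma^t)+r_tw_t(\sigma).
\]
Both $\hat\sigma^t$ and $z_t(\sigma)$ depend only on $\omega_t(\sigma)$. We say that $\sigma$ is \emph{decoded} at level $t$ if $\hat\sigma^t=\sigma^{(t)}$. In this case $c(\sigma)-z_t(\sigma)=e_t(\sigma)$ by Eq.~(\ref{eq:split}). At level $1$, every $\sigma$ is decoded.

If $f(\sigma)\leq s_t^2$, then Lemma \ref{lem:list} gives a $\tau\in\mathcal T$ with $\|u_{i\sigma_i}-u_{i\tau_i}\|_\infty\leq s_t$ for all $i$. Then $\sigma^{(t)}=\tau^{(t)}\in\mathcal T_t$, and $\sigma$ is decoded. Hence
\begin{equation}\label{eq:decode}
\sigma\text{ is not decoded at level }t\quad\Longrightarrow\quad f(\sigma)>s_t^2 .
\end{equation}

\medskip\noindent{\bf Step 2: Truncation.} For $t\in[T]$, let $a_t=s_t^2/(2N)$ and
\[
g_t(\sigma)=\sum_i\min\{\ell_i(z_t(\sigma),\sigma_i),\,a_t\},\qquad f_t=g_t-\|e_t\|^2 .
\]
The function $g_t$ is $\{\omega_t\}$-separable. We claim that, on all of $\K$,
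\begin{equation}\label{eq:sandwich}
\min\{f,\,a_t/2\}\ \leq\ f_t\ \leq\ \min\{f,\,s_t^2/2\}.
\end{equation}
Fix $\sigma$ and write $L=L_{z_t(\sigma)}(\sigma)$. Since all $\ell_i\geq0$,
\[
\min\{L,a_t\}\leq g_t\leq\min\{L,s_t^2/2\}.
\]
Also, $\|e_t\|^2\leq dN^2r_t^2\leq a_t/2$. If $\sigma$ is decoded, then $L=f+\|e_t\|^2$, and subtracting $\|e_t\|^2$ gives (\ref{eq:sandwich}). Otherwise $L\geq f>s_t^2$ by (\ref{eq:decode}). Then $a_t/2\leq f_t\leq s_t^2/2$, which again gives (\ref{eq:sandwich}).

For $1\leq t<T$ we have $s_{t+1}^2\leq s_t^2/(4N^2)\leq a_t/2$. So (\ref{eq:decode}) and (\ref{eq:sandwich}) imply
\begin{equation}\label{eq:gap}
f_t(\sigma)-f_{t+1}(\sigma)\geq\begin{cases}0&\text{for every }\sigma,\\ s_{t+1}^2/2&\text{if $\sigma$ is not decoded at level $t+1$.}\end{cases}
\end{equation}
We add a level $0$ by setting $e_{0,i}(k)=u_{ik}$ and $g_0=L_0$, i.e., $L_z$ for $z=0$. Then $e_0=c$ and $f_0=g_0-\|e_0\|^2=f$. Thus (\ref{eq:gap}) also holds for $t=0$.

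\medskip\noindent{\bf Step 3: The change between two levels.} Fix $0\leq t<T$. Let $A=\{\omega_t,\omega_{t+1}\}$, or $A=\{\omega_1\}$ if $t=0$. Set
\[
D=e_t-e_{t+1},\qquad\bar e_j=e_{t,j}+e_{t+1,j},
\]
so that $\sum_j\langle\bar e_j,D\rangle=\|e_t\|^2-\|e_{t+1}\|^2$. Let $\nu(\sigma)$ be the number of coordinates in which $\sigma^{(t+1)}$ and $\hat\sigma^{t+1}$ differ. The function $\nu$ is $A$-separable. We claim that there are a vector $\hat D$ that depends only on $A(\sigma)$, and a constant $\eta\geq0$, such that
\begin{equation}\label{eq:error}
|\langle\bar e_j,D-\hat D\rangle|\leq\eta\,\nu\ \text{ on $\K$ for all }j,\qquad2N^2\eta\leq s_{t+1}^2/2 .
\end{equation}
For $t=0$ we have $D=c-e_1=z_1$, so we take $\hat D=D$ and $\eta=0$.

For $t\geq1$, Eq.~(\ref{eq:split}) and the nesting of the clusters give
\[
D=\sum_ib_{t,i}\big(\sigma_i^{(t+1)}\big)+r_{t+1}w_{t+1}-r_tw_t .
\]
Define $\hat D$ by the same formula, with $\hat\sigma^{t+1}$ in place of $\sigma^{(t+1)}$. If no cluster splits between the two levels, then the offsets in both formulas vanish, and we take $\eta=0$. Otherwise $s_{t+1}=s_t/(2N)$. We have $\|D-\hat D\|_\infty\leq2Ms_t\nu$ and $\|\bar e_j\|_1\leq2dr_t$. So we can take $\eta=4dMs_tr_t=s_t^2/(16M^4)$. As $N\leq M$, this satisfies $2N^2\eta\leq s_t^2/(8N^2)=s_{t+1}^2/2$.

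\medskip\noindent{\bf Step 4: Passing through the levels.} For $0\leq t\leq T$, define
\[
R_t=\sum_{i,j=1}^N\E_{ij}\langle e_{t,i},e_{t,j}\rangle,\qquad\Gamma_t=\E_{\{\omega_t\}}g_t-R_t,
\]
where $\{\omega_0\}$ means $\emptyset$. We show that $\Gamma_t\geq\Gamma_{t+1}$. In the notation of Step 3,
\begin{align*}
R_t-R_{t+1}&=\sum_{i,j}\E_{ij}\langle\bar e_j,\,e_{t,i}-e_{t+1,i}\rangle=\sum_j\E_{A\cup\{\sigma_j\}}\langle\bar e_j,D\rangle\\
&\leq\sum_j\E_{A\cup\{\sigma_j\}}\big[\langle\bar e_j,\hat D\rangle+\eta\nu\big]=\sum_j\E_A\big[\langle\bar e_j,\hat D\rangle+\eta\nu\big]\\
&\leq\E_A\big[\|e_t\|^2-\|e_{t+1}\|^2+2N\eta\nu\big].
\end{align*}
In the first equality, the mixed terms cancel because $\E_{ij}=\E_{ji}$. The second equality is (\ref{eq:rule}) for $\{\sigma_j\}$-separable functions, and the third is (\ref{eq:rule}) for $A$-separable functions. Both inequalities follow from (\ref{eq:error}). Applying (\ref{eq:rule}) to $g_t$ and $g_{t+1}$, we obtain
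\[
\Gamma_t-\Gamma_{t+1}\geq\E_A\big[f_t-f_{t+1}-2N\eta\nu\big].
\]
The function in brackets is nonnegative on $\K$. Where $\nu=0$, this is the first case of (\ref{eq:gap}). Where $\nu\geq1$, it follows from the second case, because $2N\eta\nu\leq2N^2\eta\leq s_{t+1}^2/2$. As $\E_A$ belongs to a distribution on $\K$, we get $\Gamma_t\geq\Gamma_{t+1}$.

It remains to look at the two ends. By definition,
\[
\Gamma_0=\sum_{i,k}\lambda_im_{ik}\|x_{ik}\|^2-\sum_{i,j}\E_{ij}\langle u_{i\sigma_i},u_{j\sigma_j}\rangle-\alpha^Tm .
\]
Expanding the squares in the objective function shows that this is the objective value of $\mu$ minus $\phi^*(m)$. At level $T$ we have $R_T=0$ and $g_T=f_T$. Hence
\[
\Gamma_0\geq\Gamma_T=\E_{\{\omega_T\}}f_T\geq\E_{\{\omega_T\}}\min\{f,a_T/2\}\geq0,
\]
and the formulation is exact.

If $\mu$ is optimal, then $\Gamma_0=0$. The distribution chosen for $\{\omega_T\}$ is then supported on $\{f=0\}$. It has marginals $m$, so its cost is $\alpha^Tm=\phi^*(m)$. This proves the last claim, with $\theta=\theta_T$. \qed
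\end{proof}

\subsection{Recovery of a sparse barycenter}

The dual solution and the list $\mathcal T$ appear only in the proof. A computation needs neither of them, and it does not have to know which $\theta$ is the right one.

\begin{algorithm}[ht]
\vspace{0.2cm}
{\bf Input}
\begin{itemize}
\item Measures $P_1,\dots,P_N$ on $\R^d$ and weights $\lambda_1,\dots,\lambda_N$
\end{itemize}
{\bf Algorithm}
\begin{enumerate}
\item Set up and solve LP (\ref{lp:main}).
\item For each $\theta$, decompose the flow for $A=\{\omega_{T,\theta}\}$ into paths. Let $\K_0$ be the set of all combinations that occur.
\item Find an optimal vertex $\pi$ of LP (\ref{lp:mot}) restricted to $\K_0$. Return the measure with mass $\pi(\sigma)$ on $c(\sigma)$, and the transport given by $\pi$.
\end{enumerate}
\caption{Sparse exact barycenter from the compact program}\label{alg}
\end{algorithm}

\begin{corollary}\label{cor:alg}
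Algorithm \ref{alg} returns a barycenter with at most $M-N+1$ support points and a non-mass splitting optimal transport. For fixed $d$ and rational input, it runs in strongly polynomial time.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, $\K_0$ supports an optimal coupling. So $\pi$ is an optimal vertex of LP (\ref{lp:mot}), and Proposition \ref{prop:known} applies.

The setup takes $(dM)^{O(d)}$ arithmetic operations and comparisons on numbers of polynomial length. In particular, the entries of $w_{t,i}(k)$ are bounded by $MB$ and can be found by comparisons. Each flow decomposes into at most as many paths as it has arcs. Both LPs thus have $\{-1,0,1\}$-matrices of polynomial size, and such LPs are solvable in strongly polynomial time by Tardos's theorem \cite{t-86}. Gaussian elimination turns an optimal solution into an optimal vertex. \qed
\end{proof}

Theorem \ref{thm:main} also applies outside of optimal transport. Convex envelopes of quadratic functions are a basic tool in global optimization, and small extended formulations are known for some special patterns of coefficients \cite{gkrw-20}. For concave functions, bounded rank is enough.

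\begin{corollary}\label{cor:env}
Let $V\in\R^{d\times N}$ and $N\geq2$. The epigraph of the convex envelope of $y\mapsto-\|Vy\|^2$ on $[0,1]^N$ is a projection of a polyhedron with $(dN)^{O(d)}$ inequalities.
\end{corollary}

\begin{proof}
We may assume that all columns $v_i$ of $V$ are nonzero. Let $\lambda_i=1/N$, and let $P_i$ have mass $1-y_i$ on $0$ and mass $y_i$ on $Nv_i$. The function is concave, so its envelope at $y$ is the least expectation of $-\|V\sigma\|^2$ over random $\sigma\in\{0,1\}^N$ with mean $y$. This equals $\phi^*(m)-N\sum_i\|v_i\|^2y_i$. Now treat $y$ as a variable in LP (\ref{lp:main}). \qed
\end{proof}

\subsection{Coupling few measures at a time}\label{sec:local}

One may ask whether the coordinates alone would do as statistics. For $\kappa\geq2$, the \emph{$\kappa$-local program} has a distribution on $\prod_{i\in I}[n_i]$ for each $I\subseteq[N]$ with $|I|\leq\kappa$. These distributions must agree on common coordinates and have marginals $m$. The objective is
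\[
\sum_{i<j}\lambda_i\lambda_j\,\E\|x_{i\sigma_i}-x_{j\sigma_j}\|^2 .
\]
This is the Sherali--Adams relaxation \cite{sa-90} of LP (\ref{lp:mot}). It has size $M^{O(\kappa)}$, and its constraints do not depend on the locations or weights. For $d=1$ it is exact at $\kappa=2$, since the monotone coupling is optimal for all pairs at once. In higher dimension, optimal couplings of pairs need not fit together.

Let $\delta_{\min}$ and $\delta_{\max}$ be the smallest and largest of the distances $\|u_{ik}-u_{il}\|$ with $i\in[N]$ and $k\neq l$. We call $\Delta=\delta_{\max}/\delta_{\min}$ the \emph{spread}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the $\kappa$-local program is an exact formulation whenever $\kappa\geq Cd^4\log^2(M\Delta)$.
\end{theorem}

So for any consistent family of couplings of $\kappa$ measures, there is a coupling of all $N$ measures that costs no more. For fixed $d$ and polynomial spread, $\kappa=O(\log^2M)$ suffices. One of the two logarithms is necessary.

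\begin{theorem}\label{thm:lower}
Let $d\geq3$. For infinitely many $N$, there are $N$ supports of two points each in $\R^d$, with equal weights and spread $\sqrt d$, for which the $\kappa$-local program is an exact formulation only if
\[
\kappa\geq(d-2)\log_2N-O_d(1).
\]
\end{theorem}

Already in $\R^3$, exact local programs can thus have size $N^{\Omega(\log N)}$, while LP (\ref{lp:main}) is polynomial. The proofs are in Appendices \ref{app:upper} and \ref{app:lower}.

\section{Scaling and Open Questions}\label{sec:scaling}

For fixed $d$, the count in the proof of Theorem \ref{thm:main} gives $O(M^{72d+16})$ variables and constraints. We have made no attempt to lower this exponent. In its present form the program is of theoretical interest only, and for computations the adaptive methods in \cite{ab-21,wrk-26} are the better choice. By \cite{ab-22}, no exact formulation can be set up in polynomial time when $d$ is part of the input, unless $\mathrm P=\mathrm{NP}$.

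Three questions remain. What is the smallest size of an exact formulation in the plane? Is the local program exact in the plane for some constant $\kappa$? And does Theorem \ref{thm:upper} hold with $\kappa=O_d(\log M)$, regardless of the spread?

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

A \emph{subcube} is a subset of $\K$ obtained by fixing some coordinates. Let $\C_\kappa$ be the cone generated by the indicator functions of subcubes that fix at most $\kappa$ coordinates. Both appendices use the following standard form of duality.

\begin{lemma}\label{lem:dual}
The $\kappa$-local program is an exact formulation if and only if every slack function lies in $\C_\kappa$.
\end{lemma}

\begin{proof}
Consistent families of distributions correspond to linear functionals $\tilde\E$ on the span of $\C_\kappa$ that are nonnegative on $\C_\kappa$ and satisfy $\tilde\E1=1$. If the family has marginals $m$, its objective value is $\alpha^Tm+\tilde\E f$ for any slack function $f$. This proves the ``if'' part.

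If $f\notin\C_\kappa$, then some functional is nonnegative on $\C_\kappa$ and negative on $f$. After adding a small multiple of the uniform expectation and rescaling, it satisfies $\tilde\E1=1$. For its marginals $m$, its objective value is less than $\alpha^Tm\leq\phi^*(m)$. \qed
\end{proof}

Fix a slack function $f$. Let $J=\lceil\log_2(N\Delta)\rceil$ and $K=12d^2(2J+3)$. As in \cite{wx-25}, we will estimate a centroid from a few sampled coordinates. The next lemma provides sampling probabilities for which the variance is controlled by $L_z$.

\begin{lemma}\label{lem:sample}
Let $z\in\R^d$, let $\tau$ minimize $L_z$, and set $v_i(\sigma)=u_{i\sigma_i}-u_{i\tau_i}$. There is a probability vector $q>0$ such that
\[
\sum_i\|v_i(\sigma)\|^2/q_i\leq K\,L_z(\sigma)\qquad\text{for all }\sigma\in\K .
\]
\end{lemma}

\begin{proof}
Let $\rho(\sigma)=\sum_i\|v_i(\sigma)\|$. If $\sigma'$ takes each coordinate from either $\sigma$ or $\tau$, then $\|c(\sigma')-z\|^2\leq L_z(\sigma')\leq L_z(\sigma)$. Over all such $\sigma'$, the largest and smallest values of the $a$-th entry of $c(\sigma')$ differ by $\sum_i|v_i(\sigma)_a|$. So this sum is at most $2\sqrt{L_z(\sigma)}$. Summing over $a\in[d]$ gives
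\[
\rho^2\leq\Lambda:=4d^2L_z .
\]
Write $\Lambda(\sigma)=\Lambda(\tau)+\sum_i\psi_i(\sigma_i)$ with $\psi_i\geq0$ and $\psi_i(\tau_i)=0$. For $r>0$, let
\[
\beta_i(r)=\max_k\big(2r\|u_{ik}-u_{i\tau_i}\|-\psi_i(k)\big)\geq0 .
\]
At the combination of the maximizers, we find
\[
\sum_i\beta_i(r)=2r\rho-\Lambda+\Lambda(\tau)\leq2r\rho-\rho^2+\Lambda(\tau)\leq r^2+\Lambda(\tau).
\]
Let $r_*=\max\{\sqrt{\Lambda(\tau)},\delta_{\min}\}$ and $\mathcal R=\{2^jr_*:0\leq j\leq J\}$. The numbers
\[
\tilde q_i=\frac1N+\sum_{r\in\mathcal R}\frac{\beta_i(r)}{r^2}
\]
then sum to at most $2J+3$.

Fix $\sigma$ and an $i$ with $v_i\neq0$, and let $\zeta=\psi_i(\sigma_i)/\|v_i\|$. Suppose first that $\zeta>\max\mathcal R$. As $\max\mathcal R\geq N\delta_{\max}$, we get $\|v_i\|^2/\tilde q_i\leq N\|v_i\|^2\leq\psi_i(\sigma_i)$. Otherwise, let $r$ be the smallest element of $\mathcal R$ with $r\geq\zeta$. Then $r\leq r_*+2\zeta$ and $\beta_i(r)\geq r\|v_i\|$, so $\|v_i\|^2/\tilde q_i\leq r\|v_i\|$. In both cases,
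\[
\|v_i\|^2/\tilde q_i\leq r_*\|v_i\|+2\psi_i(\sigma_i).
\]
If $\rho>0$, then $\delta_{\min}\leq\rho\leq\sqrt\Lambda$, and so $r_*\leq\sqrt\Lambda$. Hence $\sum_i\|v_i\|^2/\tilde q_i\leq r_*\rho+2\Lambda\leq3\Lambda$. Normalizing $\tilde q$ proves the claim. \qed
\end{proof}

A \emph{decision tree} reads coordinates of $\sigma$ adaptively. Its leaves are subcubes that partition $\K$. Let $G=\{\sigma:f(\sigma)<\delta_{\min}^2\}$.

\begin{lemma}\label{lem:tree}
There is a decision tree of depth $h=O(d^2K\log M)$ in which each leaf contains at most one member of $G$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:list}(b), each $\sigma\in G$ is the unique minimizer of $L_{c(\sigma)}$. So $|G|\leq M^{2d}$. Let $G'\subseteq G$ with $|G'|\geq2$. It suffices to find a coordinate on which no value is shared by more than a fraction $1-\frac1{2K(d+1)}$ of $G'$. The tree then reads this coordinate and recurses.

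By the centerpoint theorem \cite{m-02}, there is a point $z$ such that every closed halfspace containing $z$ contains $c(\sigma)$ for at least $|G'|/(d+1)$ members $\sigma$ of $G'$. Take $\tau,v_i,q$ and $\rho$ for this $z$ as in Lemma \ref{lem:sample} and its proof.

First, consider any $i$ and any value $k\neq\tau_i$. The points at which the $i$-th summand in Eq.~(\ref{eq:L}) is at least as large for $k$ as for $\tau_i$ form a closed halfspace. It contains $z$, but no $c(\sigma)$ with $\sigma\in G$ and $\sigma_i=k$. So at most a fraction $d/(d+1)$ of $G'$ has $\sigma_i=k$.

It remains to choose $i$ so that the value $\tau_i$ is not too frequent. At least $|G'|/(d+1)$ members $\sigma\neq\tau$ of $G'$ satisfy $\|c(\sigma)-z\|\leq\|c(\sigma)-c(\tau)\|$. This is clear if $z=c(\tau)$. Otherwise it follows from the halfspace $\{y:\langle y-z,z-c(\tau)\rangle\geq0\}$.

For such a $\sigma$, we have $\|c(\sigma)-z\|\leq\rho$ and $f<\delta_{\min}^2\leq\rho^2$, so $L_z\leq2\rho^2$. By Cauchy--Schwarz and Lemma \ref{lem:sample},
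\[
\rho^2\leq\Big(\sum_{i:\,\sigma_i\neq\tau_i}q_i\Big)\Big(\sum_i\|v_i\|^2/q_i\Big)\leq2K\rho^2\sum_{i:\,\sigma_i\neq\tau_i}q_i .
\]
An index drawn from $q$ thus separates $\sigma$ from $\tau$ with probability at least $1/(2K)$. By averaging, some $i$ has $\sigma_i\neq\tau_i$ for at least $|G'|/(2K(d+1))$ members of $G'$. \qed
\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:upper}.} Let $\kappa\geq h+4JK+2$. This bound is $O(d^4\log^2(M\Delta))$. Write $F\preceq F'$ if $F'-F\in\C_\kappa$. By Lemma \ref{lem:dual}, we have to show $0\preceq f$.

For $\sigma\in\K$, we define random points $Z_0,\dots,Z_{2J}$. Run the tree of Lemma \ref{lem:tree}. Let $\tau^0$ be the member of $G$ in the leaf reached, or a fixed member of that leaf if there is none. Set $Z_0=c(\tau^0)$. Given $Z_l=z$, take $\tau,v_i,q$ from Lemma \ref{lem:sample}, with a fixed choice for each $z$. Draw $b=2K$ independent indices $i_1,\dots,i_b$ from $q$, and set
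\[
Z_{l+1}=c(\tau)+\frac1b\sum_{a=1}^b\frac{v_{i_a}(\sigma)}{q_{i_a}} .
\]
Let $F_l(\sigma)$ be the expectation of $L_{Z_l}(\sigma)$.

A \emph{history} up to step $l$ consists of the leaf, the indices drawn and the values read. It determines $\tau^0$ and $Z_l$. As a function of $\sigma$, its probability is a nonnegative constant times the indicator function of a subcube that fixes at most $\kappa-2$ coordinates. These probabilities sum to $1$. So a function lies in $\C_\kappa$ if it is an expectation over histories, where each history contributes, on its subcube, a sum of nonnegative functions of at most two coordinates. We use this three times.

First, given $Z_l=z$, the point $Z_{l+1}$ has mean $c(\sigma)$ and total variance $\frac1b(\sum_i\|v_i\|^2/q_i-\|\sum_iv_i\|^2)$. Moreover, $\|\sum_iv_i\|^2=L_{c(\tau)}-f$. Therefore
\[
\Big(1+\frac1b\Big)f+\frac12L_z-\E[L_{Z_{l+1}}\mid Z_l=z]=\frac1b\Big(KL_z-\sum_i\frac{\|v_i\|^2}{q_i}+L_{c(\tau)}\Big).
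\]
The right-hand side is separable, and it is nonnegative by Lemma \ref{lem:sample}. Hence $F_{l+1}\preceq(1+\frac1b)f+\frac12F_l$. By induction, there is a constant $\gamma\geq0$ with
\begin{equation}\label{eq:A1}
F_{2J}\preceq\gamma f+4^{-J}F_0 .
\end{equation}

Second, let $\nu_0(\sigma)$ be the number of coordinates in which $\sigma$ differs from $\tau^0$. Note that $0\preceq\nu_0$. Set $v_i^0=u_{i\sigma_i}-u_{i\tau_i^0}$. Then
\[
F_0-f=\Big\|\sum_iv_i^0\Big\|^2=N\sum_i\|v_i^0\|^2-\sum_{i<j}\|v_i^0-v_j^0\|^2,
\]
and so
\begin{equation}\label{eq:A2}
F_0\preceq f+N\delta_{\max}^2\,\nu_0 .
\end{equation}

Third, fix an index $i$, a history up to step $2J$, and the value of $\sigma_i$. If this value is not $\tau_i^0$, then the resulting subcube contains no member of $G$, and $L_{Z_{2J}}\geq f\geq\delta_{\min}^2$ on it. For any value, $L_{Z_{2J}}-\delta_{\min}^2\mathbf 1[\sigma_i\neq\tau_i^0]$ is thus nonnegative and separable on the subcube. Hence $\delta_{\min}^2\mathbf 1[\sigma_i\neq\tau_i^0]\preceq F_{2J}$. Averaging over $i$ gives
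\begin{equation}\label{eq:A3}
(\delta_{\min}^2/N)\,\nu_0\preceq F_{2J}.
\end{equation}

Since $4^J\geq N^2\Delta^2$, the relations (\ref{eq:A1})--(\ref{eq:A3}) combine to
\[
0\preceq\big(\delta_{\min}^2/N-4^{-J}N\delta_{\max}^2\big)\nu_0\preceq(\gamma+4^{-J})f .
\]
Thus $f\in\C_\kappa$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We encode the points of a grid of side length about $n$ by combinations, and construct a slack function that is positive exactly at the even grid points. Each of these points needs its own subcubes, but the function is too small to pay for that many large subcubes.

\medskip\noindent{\bf The instance.} Let $\Xi=\{-1,0,1\}^d\setminus\{0\}$ and $\Xi_0=\{0,1\}^d\setminus\{0\}$. By symmetry, $\sum_{\xi\in\Xi}\xi=0$, and $\sum_{\xi\in\Xi}\xi\xi^T$ is $\gamma=2\cdot3^{d-1}$ times the identity. Fix $n\geq1$. For each $\xi\in\Xi$ and each integer $s$ with $-dn<s\leq dn$, take one measure with support $\{0,\xi\}$. This gives $N=2dn(3^d-1)$ measures, to which we assign equal weights. The spread is $\sqrt d$.

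We write a combination as a $0/1$-vector $(\sigma_{\xi,s})$, where $1$ selects the point $\xi$. Set
\[
a_\xi=-dn+\sum_s\sigma_{\xi,s},\qquad y=\frac1\gamma\sum_{\xi\in\Xi}a_\xi\,\xi=\frac N\gamma\,c(\sigma).
\]
Let $I_\xi$ be the number of pairs $s<s'$ with $\sigma_{\xi,s}=0$ and $\sigma_{\xi,s'}=1$, and let
\[
\chi_\xi=(-1)^{dn}+2\sum_s(-1)^s\sigma_{\xi,s}.
\]
Then
\begin{equation}\label{eq:B1}
a_\xi^2+2I_\xi=(dn)^2+\sum_s(2s-1)\sigma_{\xi,s},\qquad|\chi_\xi-(-1)^{a_\xi}|\leq4I_\xi .
\end{equation}
For $I_\xi=0$, both statements follow by telescoping. In general they follow by induction on $I_\xi$. Swapping an adjacent pair $0,1$ keeps $a_\xi$, lowers $I_\xi$ by $1$, lowers the sum in (\ref{eq:B1}) by $2$, and changes $\chi_\xi$ by $4$.

\medskip\noindent{\bf A slack function.} Let $\varepsilon=1/((d+1)2^d)$ and $\varrho_\xi=a_\xi-\langle\xi,y\rangle$. Define
\[
F=\sum_{\xi\in\Xi}(\varrho_\xi^2+2I_\xi)+\varepsilon\Big(1+\sum_{\xi\in\Xi_0}\chi_\xi\Big).
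\]
We have $\sum_\xi\varrho_\xi^2=\sum_\xi a_\xi^2-\gamma\|y\|^2$. By (\ref{eq:B1}), $F+(N^2/\gamma)\|c\|^2$ is therefore separable. So $\gamma F/N^2$ is a slack function if $F\geq0$.

By (\ref{eq:B1}) and $4\varepsilon\leq2$,
\[
F\geq\sum_{\xi\in\Xi}\varrho_\xi^2+\varepsilon\Big(1+\sum_{\xi\in\Xi_0}(-1)^{a_\xi}\Big).
\]
Let $z\in\Z^d$ list the values $a_\xi$ for the $d$ standard unit vectors $\xi$. If $a_\xi=\langle\xi,z\rangle$ for all $\xi\in\Xi_0$, then the bracket equals $\prod_j(1+(-1)^{z_j})\geq0$. Otherwise, some $a_\xi-\langle\xi,z\rangle$ is a nonzero integer. It is a signed sum of $\varrho_\xi$ and the residuals $\varrho$ of at most $d$ unit vectors. By Cauchy--Schwarz, $\sum_\xi\varrho_\xi^2\geq1/(d+1)=\varepsilon2^d$, while the bracket is at least $-2^d$. In both cases $F\geq0$.

\medskip\noindent{\bf Counting.} For $z\in\{-n,\dots,n\}^d$, define $\sigma^z$ by $\sigma^z_{\xi,s}=1$ if and only if $s\leq\langle\xi,z\rangle$. Here $a_\xi=\langle\xi,z\rangle$, $y=z$ and $I_\xi=0$. So $F(\sigma^z)=1/(d+1)$ if $z\in2\Z^d$, and $F(\sigma^z)=0$ otherwise.

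Suppose that the $\kappa$-local program is an exact formulation. By Lemma \ref{lem:dual}, $F=\sum_U\beta_U\mathbf 1_U$, where $\beta_U>0$ and each subcube $U$ fixes at most $\kappa$ coordinates. Averaging over $\{0,1\}^N$ gives
\[
2^{-\kappa}\sum_U\beta_U\leq\max F=O_d(n^2).
\]

Each $U$ in the sum contains at most one $\sigma^z$. Indeed, suppose that it contains $\sigma^z$ and $\sigma^{z'}$ with $z\neq z'$. As $F$ is positive on $U$, we have $z\in2\Z^d$. Let $v$ be the primitive integer vector in direction $z'-z$. The condition $\sigma^z\in U$ is a system of linear inequalities in $z$, and $z+v$ lies on the segment from $z$ to $z'$. So $\sigma^{z+v}\in U$. But $z+v\notin2\Z^d$, and thus $F(\sigma^{z+v})=0$, a contradiction.

It follows that
\[
\frac{n^d}{d+1}\leq\sum_zF(\sigma^z)\leq\sum_U\beta_U\leq2^\kappa\,O_d(n^2).
\]
As $N=2dn(3^d-1)$, this gives $\kappa\geq(d-2)\log_2N-O_d(1)$. \qed

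\end{document}
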